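# Reproducing Kernel Hilbert Spaces generated by Hierarchical Gaussian Kernels, and the exact effect of depth on learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Gaussian kernels arise by feeding the feature maps of Gaussian kernels into further Gaussian kernels. They are universal, and their reproducing kernel Hilbert spaces are known to grow with depth. How much a layer adds, and what it costs in samples, has remained open.

We determine the eigenvalue counting function and the minimax regression risk of these kernels in every fixed dimension $d$, uniformly in the architecture and up to depth of order $\log n$. At fixed depth $L$ the risk is $(1+o(1))\,\sigma^2(\log n/\log_{L+1}n)^d/(d!\,n)$, where $\log_{L+1}$ is the $(L+1)$-fold logarithm. This remains true for unrestricted width and unknown bounded weights. Beyond depth $\log^*n$, three phases appear. For radial kernels we also identify the Hilbert space with a weighted $L^2$ space of entire functions.

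## 1. Introduction

Much of kernel-based learning rests on the Gaussian kernel
$$K(x,x')=\exp(-v|x-x'|^2),\qquad v>0.$$
A deep version is obtained by replacing the Euclidean distance with the distance in the feature space of an earlier kernel. If that kernel is $k_j(x-x')$ with $k_j(0)=1$, the squared distance is $2(1-k_j(x-x'))$.

**Definition 1.1.** A *hierarchical Gaussian kernel* (HGK) on $\mathbf R^d$ is a kernel $k(x-x')$ with
$$k(t)=\exp\Big(-\sum_{i=1}^dv_it_i^2-\sum_{j=1}^qw_j\big(1-k_j(t)\big)\Big).\tag{1}$$
Here $v_i\ge0$ and $w_j>0$ are the *weights*, and the *children* $k_1,\dots,k_q$ are HGKs constructed earlier. The recursion starts with $q=0$ and $v\ne0$. The *depth* $L$ is the largest number of nested exponentials.

Such compositions appear in [CS09, DRAG14]. Steinwart, Thomann and Schmid [STS16] introduced the weighted architectures and proved universality and consistency. Huang, Lu and Zhang [HLZ23] described the reproducing kernel Hilbert space (RKHS) of a single chain of exponentials through its Fourier transform, and proved that each layer enlarges it. A bound of order $n^{-1/2}$ for a related recursive family is given in [GKL].

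At depth one much more is known. The RKHS is a weighted space of entire functions [SHS06], and the order of its metric entropy is known [Küh11]. At larger depth, Belkin's eigenvalue bound $\lambda_j\le Ce^{-cj^{1/d}}$ for smooth radial kernels [Bel18] has the same form for every $L$. Bietti and Bach [BB21] showed that depth does not change the eigenvalue decay of ReLU kernels, but for smooth kernels their theorem gives only superpolynomial decay. Finer tools exist for a fixed kernel on an interval [Wid64] or on a sphere [AM14, SH21]. They do not cover general inputs in $\mathbf R^d$ or depth growing with the sample size.

We show that the architecture enters through only $d$ numbers. For $u\ge1$, define $\rho_i(u)>0$ and $D(u)$ by
$$k\big(\mathrm i\,\rho_i(u)\,e_i\big)=e^u,\qquad D(u):=\frac1{d!}\prod_{i=1}^d\frac{u}{2\log(1+\rho_i(u))},\tag{2}$$
where $\mathrm i^2=-1$ and $e_i$ is the $i$-th coordinate vector. The number of eigenvalues above $e^{-u}$ has order $D(u)$, and the minimax risk has order $D(\log n)/n$. For a fixed kernel we also obtain the exact constants. The main tool is a reverse Chernoff inequality for branching processes that is uniform in the architecture.

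Section 2 fixes notation. Section 3 describes the function space and its eigenvalues. Section 4 derives the consequences for learning, and Section 5 states what remains open.

## 2. Notation & Preliminaries

### 2.1. Iterated Logarithm Notation

Put $\log_0x=x$ and $\log_{l+1}x=\log\log_lx$. Let $\log^*x$ be the least $l$ with $\log_lx\le1$. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $f\sim g$ if $f/g\to1$.

### 2.2. Architecture Notation

The kernels used to build $k$ are the *nodes* of a tree with root $k$. Let $L_i$ be the largest number of exponentials enclosing an occurrence of $t_i^2$. We assume that every variable occurs in the root, so $1\le L_i\le L$.

Let $A\ge1$ be such that, at every node, the nonzero weights are at least $1/A$ and sum to at most $A$. Put
$$S:=L\log(2A).$$
An HGK is *radial* if $v_1=\dots=v_d$ at every node.

### 2.3. Preliminaries

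The input law $\mu$ is a compactly supported probability measure that dominates a positive multiple of Lebesgue measure on some cube. After a translation, this cube is $[-b,b]^d$ and the support lies in $[-B,B]^d$.

Let $H_k$ be the real RKHS of $k$ on $\mathbf R^d$, with norm $\|\cdot\|_k$ and unit ball $\mathbb B_k$. Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel operator on $L^2(\mu)$, and put
$$N(u):=\#\{j:\lambda_j>e^{-u}\}.$$
We use three standard facts.

**(P1)** If $k(t)=\int e^{\mathrm it\cdot\xi}d\nu(\xi)$, then $H_k$ consists of the real-valued functions $f(x)=\int e^{\mathrm ix\cdot\xi}g(\xi)\,d\nu(\xi)$ with $g\in L^2(\nu)$, and $\|f\|_k=\|g\|_{L^2(\nu)}$.

**(P2)** The least worst-case $L^2(\mu)$ error in approximating $\mathbb B_k$ by an $m$-dimensional space is $\sqrt{\lambda_{m+1}}$. Also, $\lambda_m$ is the maximum, over $m$-dimensional subspaces of $H_k$, of the minimum of $\|f\|^2_{L^2(\mu)}/\|f\|_k^2$.

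**(P3)** Let $\Pi$ be a Poisson process with finite intensity $\Theta$. Increasing events of $\Pi$ are positively correlated (Harris). For $F\ge0$, we have $\mathbf E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbf EF(z,\Pi+\delta_z)\,d\Theta(z)$ (Mecke). See [LP17].

## 3. Function space

We first expand the outer exponential in (1) term by term, as is done for Gaussian compositions in [HLZ23, Sin23]. For the branching interpretation of composed kernels, see [LT22].

**Lemma 3.1.** *Define recursively $Z=v+\sum_{z\in\Pi}z\in[0,\infty)^d$, where $\Pi$ is a Poisson process with intensity $\sum_jw_j\,\mathrm{Law}(Z^{(j)})$ and $Z^{(j)}$ is the vector of the child $k_j$. Then $\Lambda(s):=\log\mathbf Ee^{s\cdot Z}$ is finite and convex on $\mathbf R^d$, and*
$$\Lambda(s)=v\cdot s+\sum_jw_j\big(e^{\Lambda_j(s)}-1\big),\qquad k(t)=\mathbf E\,e^{-\sum_iZ_it_i^2}\quad(t\in\mathbf C^d).\tag{3}$$

*Proof.* Conditioning on the number $m$ of points contributed by $k_j$ gives the factor $\sum_me^{-w_j}w_j^me^{m\Lambda_j(s)}/m!$. This proves the first identity by induction. Continue it analytically and put $s_i=-t_i^2$. ∎

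Thus $\nu$ is the mixture of the normal laws $\mathcal N(0,2\operatorname{diag}Z)$, and $\rho_i(u)$ is the unique positive solution of $\Lambda(\rho^2e_i)=u$. By (P1) and Cauchy–Schwarz, every $f\in H_k$ is entire, with
$$|f(x+\mathrm iy)|^2\le\|f\|_k^2\,k(2\mathrm iy).\tag{4}$$

**Lemma 3.2.** *Let $u\ge1$ and $\theta\ge1$.*

1. $e^{-S}\le\rho_i(u)^2\le ue^S$.
2. $\rho_i(u)\le\rho_i(\theta u)\le\sqrt\theta\,\rho_i(u)$ *and* $D(u)\le D(\theta u)\le\theta^dD(u)$.
3. *For fixed $k$ and large $s$, we have $\log_{L_i-1}\Lambda(se_i)\asymp s$. Hence $D(u)\sim u^d/(d!\prod_i\log_{L_i}u)$.*

*Proof.* (1) Following one path to an occurrence of $t_i^2$ gives $\mathbf EZ_i\ge A^{-L}$. Jensen's inequality then gives the upper bound. For $s=e^{-S}$, use (3) and $e^x-1\le2x$ on $[0,1]$. By induction, a node of depth $l$ has $\Lambda(se_i)\le(2A)^ls\le1$. This gives the lower bound.

(2) The first claim follows from convexity and $\Lambda(0)=0$. The second follows from the first and $\log(1+\sqrt\theta\rho)\le\sqrt\theta\log(1+\rho)$.

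(3) If $L_i=1$, then $\Lambda(se_i)=v_is$. Otherwise (3) gives $\log\Lambda(se_i)=\max_j\Lambda_j(se_i)+O(1)$, and we use induction. It follows that $\rho_i(u)^2\asymp\log_{L_i-1}u$. ∎

### 3.1. Entire Functions

In this subsection $k$ is radial, and constants may depend on $k$. Now $Z=(\zeta,\dots,\zeta)$ with $\zeta\in\{0\}\cup[1/A,\infty)$. Put
$$p_0=\mathbf P(\zeta=0),\qquad G(s)=\log\mathbf Ee^{s\zeta},\qquad\Psi(\eta)=G(\eta\cdot\eta)=\log k(\mathrm i\eta).$$
With $\Psi''$ denoting the Hessian, define a measure on $\mathbf C^d$ by
$$d\mathfrak m_k(x+\mathrm iy):=\frac{\det\Psi''(2y)}{\pi^d\,k(2\mathrm iy)}\,dx\,dy.$$
Let $\mathcal E_k$ be the space of entire functions in $L^2(\mathfrak m_k)$ that are real on $\mathbf R^d$. At depth one, $\mathfrak m_k$ is the measure of [SHS06].

**Theorem 3.3.** *If $p_0=0$, then $H_k=\mathcal E_k$. If $p_0>0$, then $H_k$ is the orthogonal sum of $\mathcal E_k$ and the constants. In both cases,*
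$$\|f\|_k^2\asymp\int_{\mathbf C^d}|f|^2\,d\mathfrak m_k\qquad(f\in\mathcal E_k).$$

*Proof. Step 1: derivatives.* By (3), $G$ is entire with nonnegative Taylor coefficients. On $[0,\infty)$,
$$G^{(m)}\le C(1+G)\,[\log(e+G)]^6\qquad(m=1,2,3).\tag{5}$$
Indeed, (5) for a child gives $G_j^{(m)}\le C(1+G_j)^2$. Hence $(e^{G_j})^{(m)}\le Ce^{G_j}(1+G_j)^6$, and $e^{G_j}\le1+AG$. If $L\ge2$, we also have $s\le C\log(e+G(s))$. Since $\Psi''=2G'I+4G''\eta\eta^\top$, at every depth
$$c\le\det\Psi''\le C(1+\Psi)^{2d}.\tag{6}$$

*Step 2: reduction.* We have $\nu=p_0\delta_0+p(\xi)\,d\xi$, where
$$p(\xi)=\mathbf E\big[(4\pi\zeta)^{-d/2}e^{-|\xi|^2/(4\zeta)};\,\zeta>0\big].$$
By (P1), the atom contributes the constants, and the remaining part has squared norm $(2\pi)^{-2d}\int|\hat f|^2/p$.

An element of $\mathcal E_k$ is square integrable on every tube with bounded base. The Paley–Wiener theorem for tubes [SW71, Ch. III] and Plancherel's theorem therefore identify $\mathcal E_k$ with the real $f\in L^2(\mathbf R^d)$ for which the following integral is finite:
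$$\int|f|^2d\mathfrak m_k=(2\pi)^{-2d}\int|\hat f|^2J\,d\xi,\qquad J(\xi):=\int e^{\eta\cdot\xi-\Psi(\eta)}\det\Psi''(\eta)\,d\eta.$$
Both $p$ and $J$ are positive and continuous. So it suffices to prove that $p(\xi)J(\xi)\to1$ as $|\xi|\to\infty$. For $L=1$ the product equals $1$. For $L\ge2$ we use the saddle point method, in the manner of [BK99].

Let $\eta$ solve $\nabla\Psi(\eta)=\xi$. Put $V=\Psi(\eta)\to\infty$, $H=\Psi''(\eta)$ and $r=V^{-2/5}$. Then $|\eta|^2=O(\log V)$. By (5) and $G'(s)\ge G(s)/s$, all eigenvalues of $H$ are $V^{1+o(1)}$.

Also by (5), $G\le2V$ on $[0,(|\eta|+r)^2]$ for large $V$. As $G$ has nonnegative coefficients, the third derivatives of $\Psi$ are at most $V^{1+o(1)}$ on the complex ball of radius $r$ about $\eta$. Hence, uniformly for $t\in\mathbf C^d$ with $|t|\le r$,
$$\Delta(t):=\Psi(\eta+t)-V-\xi\cdot t=\tfrac12t^\top Ht+o(1),\qquad\det\Psi''(\eta+t)\sim\det H.\tag{7}$$

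*Step 3: asymptotics of $p$.* Fourier inversion gives
$$p(\xi)e^{\eta\cdot\xi-V}=(2\pi)^{-d}\int_{\mathbf R^d}\big(e^{\Psi(\eta+\mathrm it)}-p_0\big)e^{-V-\mathrm it\cdot\xi}\,dt.$$
For $|t|>r$, the modulus of the integrand is at most
$$e^{-V}\mathbf E\big[e^{\zeta(|\eta|^2-|t|^2)};\,\zeta>0\big]\le e^{G(|\eta|^2-r^2)-V}\,e^{-(|t|^2-r^2)/A}.$$
By convexity, $G(|\eta|^2-r^2)-V\le-V^{1/5}/|\eta|^2$. So this region contributes less than any power of $1/V$, as does the term $p_0e^{-V}$ on $|t|\le r$. By (7),
$$p(\xi)e^{\eta\cdot\xi-V}\sim(2\pi)^{-d/2}(\det H)^{-1/2}.$$

*Step 4: asymptotics of $J$.* We have
$$J(\xi)e^{V-\eta\cdot\xi}=\int_{\mathbf R^d}e^{-\Delta(t)}\det\Psi''(\eta+t)\,dt.$$
By (7), the region $|t|\le r$ contributes $(1+o(1))(2\pi)^{d/2}(\det H)^{1/2}$. For $|t|>r$, convexity and (7) give $\Delta(t)\ge V^{1/2}|t|$, and therefore $\Psi(\eta+t)\le V^2\Delta(t)$. By (6), this region contributes at most
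$$CV^{4d}\int_{|t|>r}e^{-V^{1/2}|t|/2}\,dt=o(1).$$
Multiplying the two asymptotic formulas gives $pJ\to1$. ∎

**Corollary 3.4.** *If $k$ and $\tilde k$ are radial and $\tilde k$ is deeper, then $\mathcal E_k\subset\mathcal E_{\tilde k}$, whatever their widths and weights.*

*Proof.* Lemma 3.2(3) gives $\tilde\Psi/\Psi\to\infty$ at infinity. By (6), $\mathfrak m_{\tilde k}\le C\mathfrak m_k$. ∎

### 3.2. Reverse Chernoff Inequality

We return to general HGKs. For an arbitrary random variable, a large exponential moment may come from an event of arbitrarily small probability. The branching structure rules this out.

**Lemma 3.5.** *Let $s\in[0,\infty)^d$ and $y\ge1$. If $\Lambda(s)\ge y+1$, then*
$$\mathbf P(s\cdot Z>y)\ge e^{-9y-4S}.$$

*Proof.* For each node $a$, put $Y_a=s\cdot Z^{(a)}$ and $M_a=\mathbf Ee^{Y_a}\ge1$. Let $\kappa=\max_a\mathbf P(Y_a>y)$. Each child contributes at least one Poisson point with probability at least $1-e^{-1/A}\ge1/(2A)$. Hence
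$$\mathbf P(s\cdot Z>y)\ge e^{-S}\kappa.\tag{8}$$
This proves the lemma if $\kappa e^{2y}>1/2$. So assume $\kappa e^{2y}\le1/2$.

*Small jumps.* The variable $Y_a$ is the value at time one of a nondecreasing compound Poisson process with drift. Let $Y_a'$ be that value after deleting all jumps larger than $y$. When the truncated process first passes $y$, it is at most $2y$. As in the argument of Hoffmann-Jørgensen [HJ74], the strong Markov property gives $\mathbf P(Y_a'>(2j-1)y)\le\kappa^j$ for $j\ge1$. Therefore
$$\mathbf E\big[e^{Y_a'};\,Y_a'>y\big]\le\sum_{j\ge1}\kappa^je^{(2j+1)y}\le2\kappa e^{3y}.$$

*Large jumps.* Put $\theta_a=\mathbf E[e^{Y_a};Y_a>y]/M_a$, and let $I_a$ be the number of deleted jumps. Mecke's formula gives
$$\mathbf E[I_ae^{Y_a}]=M_a\sum_{a'}w_{a'}M_{a'}\theta_{a'},$$
where $a'$ runs over the children of $a$. If $Y_a>y$, then either $I_a\ge1$ or $Y_a=Y_a'>y$. Thus
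$$\theta_a\le2\kappa e^{3y}+\sum_{a'}w_{a'}M_{a'}\theta_{a'}.\tag{9}$$

*Iteration.* Choose a node $a_0$ with $M_{a_0}\ge e^{y+1}$ such that no proper descendant has this property. Then $\theta_{a_0}\ge1-1/e>1/2$.

Along a descending path $a_0,a_1,\dots,a_m$, we have $\log M_{a_1}\le y+1$. By (3),
$$M_{a_{l+1}}\le A(1+\log M_{a_l})\le2AM_{a_l}^{1/2}.$$
Taking logarithms and summing gives $\sum_{l=1}^m\log M_{a_l}\le2(y+1)+2S$. The products of the weights along all paths starting at $a_0$ sum to at most $\sum_{m<L}A^m\le e^S$. Iterating (9) down the tree therefore yields
$$\tfrac12\le2\kappa e^{3y}\,e^{2y+2+3S}.$$
Since $y\ge1$, this gives $\kappa\ge e^{-9y-3S}$. Now apply (8). ∎

### 3.3. Eigenvalues

In this subsection, $C$ depends only on $d$ and $\mu$. Suppose that
$$0<\delta\le\frac1{30d},\qquad u\ge1,\qquad S+\log(u/\delta)\le\delta u.\tag{10}$$
For fixed $\delta$, this holds once $u/S$ is large enough. Write $\rho_i=\rho_i(u)$. Condition (10) implies $\delta u>\pi$. By Lemma 3.2(1), any constant, and any fixed power of $u$, $\delta$ or $\rho_i$, is then at most $e^{C\delta u}$.

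**Proposition 3.6.** *Assume (10).*

1. *If $f\in\mathbb B_k$ and $|y_i|\le\frac12\sqrt{\delta/d}\,\rho_i$ for all $i$, then $|f(x+\mathrm iy)|^2\le e^{\delta u}$.*
2. *If $f\in L^2(\mathbf R^d)$ is real and $\hat f$ is supported in $Q=\prod_i[-\delta u/\rho_i,\delta u/\rho_i]$, then $f\in H_k$ and $\|f\|_k^2\le e^{C\delta u}\|f\|^2_{L^2(\mathbf R^d)}$.*

*Proof.* (1) By convexity, $\log k(2\mathrm iy)\le\frac\delta d\sum_i\Lambda(\rho_i^2e_i)=\delta u$. Apply (4).

(2) Lemma 3.5 gives $\mathbf P(\rho_i^2Z_i>\delta u)\ge e^{-13\delta u}$. These events are increasing, so by Harris's inequality they hold together with probability at least $e^{-13d\delta u}\ge e^{-u/2}$. Markov's inequality gives $\mathbf P(\rho_i^2Z_i>2u)\le e^{-u}$. Since $u\ge30d$,
$$\mathbf P\big(\delta u<\rho_i^2Z_i\le2u\text{ for all }i\big)\ge\tfrac12e^{-13d\delta u}.$$
On this event, $Z_i\le2ue^S$, and $\xi_i^2/(4Z_i)\le\delta u/4$ for $\xi\in Q$. So the density of $\mathcal N(0,2\operatorname{diag}Z)$ is at least $e^{-C\delta u}$ on $Q$. Consequently $\nu\ge e^{-C\delta u}\,d\xi$ on $Q$, and (P1) finishes the proof. ∎

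**Theorem 3.7.** *There are $c,C>0$, depending only on $d$ and $\mu$, such that every HGK satisfies*
$$c\,D(u)\le N(u)\le C\,D(u)\qquad\text{for all }u\ge CS.$$
*Moreover, $N(u)/D(u)\to1$ along every sequence of pairs $(k,u)$ with $S/u\to0$ and $\min_i\rho_i(u)\to\infty$. Both upper bounds hold uniformly over all probability measures on $[-B,B]^d$.*

*Proof.* Assume (10), with $\delta$ small. For $\beta\in(0,\infty)^d$ and $T>0$, comparison with the volume of a simplex gives
$$\frac{T^d}{d!\prod_i\beta_i}\le\#\{\alpha\in\mathbf N_0^d:\alpha\cdot\beta\le T\}\le\frac{(T+\sum_i\beta_i)^d}{d!\prod_i\beta_i}.\tag{11}$$

*Upper bound.* Put $\beta_i=\operatorname{arsinh}\big(\sqrt{\delta/d}\,\rho_i/(2B)\big)$. By Proposition 3.6(1), each $f\in\mathbb B_k$ is bounded by $e^{\delta u/2}$ on the product of the ellipses with foci $\pm B$ and minor semiaxes $B\sinh\beta_i$. Bernstein's estimate [Tre13, Thm. 8.1], applied in each variable, bounds its Chebyshev coefficients on $[-B,B]^d$ by $2^de^{\delta u/2}e^{-\alpha\cdot\beta}$.

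Discarding the terms with $\alpha\cdot\beta>T$ causes a uniform error of at most
$$2^de^{\delta u/2}e^{-(1-\delta)T}\prod_i\Big(1+\frac1{\delta\beta_i}\Big)\le e^{-(1-\delta)T+C\delta u}.$$
This is at most $e^{-u/2}$ for some $T\le(\frac12+C\delta)u$. Also $\beta_i\le C\delta u$. By (P2) and (11), for any probability measure on $[-B,B]^d$,
$$N(u)\le\frac{(\frac12+C\delta)^du^d}{d!\prod_i\beta_i}.\tag{12}$$

*Lower bound.* We construct a large space of band-limited functions. Put
$$(\omega_i,\gamma_i)=\begin{cases}\Big(\dfrac\delta{\rho_i},\ \log\dfrac{\pi\rho_i}{\delta b}\Big)&\text{if }\rho_i\ge b,\\[2mm]\Big(\dfrac\pi{2b},\ \dfrac{\pi\rho_i}{\delta b}\Big)&\text{if }\rho_i<b.\end{cases}$$
With $P_j$ the Legendre polynomials, define
$$\phi_\alpha(x)=\prod_{i=1}^d\frac{\sin\omega_ix_i}{\omega_ix_i}\,\sqrt{2\alpha_i+1}\,P_{\alpha_i}\Big(\frac{\sin\omega_ix_i}{\sin\omega_ib}\Big).$$
Let $0<T\le u/2$, let $m_i=\lfloor T/\gamma_i\rfloor$, and consider $f=\sum_{\alpha\cdot\gamma\le T}a_\alpha\phi_\alpha$ with real coefficients.

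First, $\hat f$ is supported where $|\xi_i|\le(m_i+1)\omega_i$. If $\rho_i\ge b$, then $\gamma_i\ge1$ and $m_i+1\le u$. If $\rho_i<b$, then $m_i\omega_i\le\delta u/(4\rho_i)$ and $\omega_i\le\delta u/(2\rho_i)$. In both cases the support lies in $Q$.

Second, $|P_j(z)|\le1$ on $[-1,1]$ and $|P_j(z)|\le(2|z|)^j$ for real $|z|\ge1$. So the $i$-th Legendre factor is at most $e^{\alpha_i\gamma_i}$ on $\mathbf R$. By Cauchy–Schwarz,
$$\|f\|^2_{L^2(\mathbf R^d)}\le e^{2T}\prod_i\frac{\pi(m_i+1)^2}{\omega_i}\sum_\alpha a_\alpha^2\le e^{2T+C\delta u}\sum_\alpha a_\alpha^2.$$

Third, $\omega_ib\le\pi/2$. On $[-b,b]$ we thus have $\sin(\omega_ix)/(\omega_ix)\ge2/\pi$. The map $x\mapsto\sin(\omega_ix)/\sin(\omega_ib)$ is a bijection from $[-b,b]$ onto $[-1,1]$ with derivative at most $\pi/(2b)$. Orthogonality of the $P_j$ gives $\|f\|^2_{L^2(\mu)}\ge c\sum_\alpha a_\alpha^2$.

So the $\phi_\alpha$ are linearly independent, and Proposition 3.6(2) gives
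$$\|f\|_k^2\le e^{2T+C_1\delta u}\|f\|^2_{L^2(\mu)},$$
with $C_1$ depending only on $d$ and $\mu$. Take $T=(\frac12-C_1\delta)u$. By (P2) and (11),
$$N(u)\ge\frac{(\frac12-C_1\delta)^du^d}{d!\prod_i\gamma_i}.\tag{13}$$

*Conclusion.* For fixed $\delta$, the ratios $\beta_i/\log(1+\rho_i)$ and $\gamma_i/\log(1+\rho_i)$ lie between positive constants for all $\rho_i>0$. They tend to $1$ as $\rho_i\to\infty$. Fixing one small $\delta$ in (12) and (13) proves the first assertion. Passing to the limit along the sequence, and then letting $\delta\downarrow0$, proves the second. ∎

**Corollary 3.8.** *For a fixed HGK, $N(u)\sim u^d/(d!\prod_i\log_{L_i}u)$. If all $L_i$ equal $L$, then*
$$\log(1/\lambda_j)\sim(d!\,j)^{1/d}\,\log_L(j^{1/d}).$$

*Proof.* Combine Theorem 3.7 with Lemma 3.2(3). For the second claim, use $N(u_j)<j\le N(u_j+1)$ with $u_j=\log(1/\lambda_j)$. ∎

## 4. Learning Rates and Results Comparison

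### 4.1. Kernel Regression

We observe $Y_l=f(X_l)+\sigma\varepsilon_l$ for $1\le l\le n$. Here $\sigma>0$, and the variables $X_l\sim\mu$ and $\varepsilon_l\sim\mathcal N(0,1)$ are independent. For a class $\mathcal F$, put
$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2_{L^2(\mu)}.$$

**Theorem 4.1.** *With constants depending only on $d,\mu,\sigma$, every HGK satisfies*
$$\mathcal R_n(\mathbb B_k)\asymp\frac{D(\log n)}n\qquad\text{whenever }\log n\ge CS.$$
*If $S=o(\log n)$ and $\min_i\rho_i(\log n)\to\infty$, then $\mathcal R_n(\mathbb B_k)\sim\sigma^2D(\log n)/n$. In particular, for fixed $k$,*
$$\mathcal R_n(\mathbb B_k)\sim\frac{\sigma^2(\log n)^d}{d!\,n\prod_{i=1}^d\log_{L_i+1}n}.$$
*Kernel ridge regression attains these bounds.*

*Proof.* Put $u=\log n$. By Lemma 3.2(1),
$$c\Big(\frac u{S+\log u}\Big)^d\le D(u)\le(ue^{S/2})^d.\tag{14}$$

*Upper bound.* Let $\hat f$ minimize $\sum_l(Y_l-g(X_l))^2+\tau\|g\|_k^2$, with $\tau\ge2$. We use the leave-one-out argument of Mourtada and Rosasco [MR22].

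Take an independent test point $X_{n+1}\sim\mu$. Put $\varphi_l=k(\cdot-X_l)$, $\Sigma_m=\sum_{l\le m}\varphi_l\otimes\varphi_l$ and $\psi=(\Sigma_n+\tau)^{-1}\varphi_{n+1}$. The bias–variance decomposition bounds the risk by
$$\tau^2\,\mathbf E\langle f,\psi\rangle^2+\sigma^2\,\mathbf E\langle\varphi_{n+1},\psi\rangle.$$
Now $\psi=(1+\langle\varphi_{n+1},\psi\rangle)(\Sigma_{n+1}+\tau)^{-1}\varphi_{n+1}$, and the scalar factor lies in $[1,1+1/\tau]$. Average over the $n+1$ exchangeable points, and use the concavity of $\Sigma\mapsto\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}$. This gives
$$\mathbf E\|\hat f-f\|^2_{L^2(\mu)}\le\frac{(1+1/\tau)^2}n\Big(\tau\|f\|_k^2+\sigma^2\sum_j\frac{\lambda_j}{\lambda_j+1/n}\Big).\tag{15}$$
This bound holds for any kernel that is at most $1$ on the support of $\mu$.

Let $\Xi$ have the standard logistic law. The last sum equals $\mathbf EN(u+\Xi)$. By Lemma 3.2(2), it is at most
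$$D(u)\,\mathbf E\big(1+|\Xi|/u\big)^d\,\sup_{u'\ge u}\frac{N(u')}{D(u')}.$$
Take $\tau=2+\sqrt{D(u)}$. Theorem 3.7 and (14) give both upper bounds.

*Lower bound.* Fix $\delta\in(0,\frac12]$ and put $m=N((1-\delta)u)$. Let $g_1,\dots,g_m$ be the leading $L^2(\mu)$-orthonormal eigenfunctions. They are orthogonal in $H_k$, with $\|g_j\|_k^2=1/\lambda_j$. So $\sum_j\theta_jg_j\in\mathbb B_k$ whenever all $|\theta_j|\le h$, where $h^2=n^{\delta-1}/m$.

Give the $\theta_j$ independent priors with density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. Each prior has Fisher information $\pi^2/h^2$, and the sample has information $n/\sigma^2$ about each $\theta_j$. The van Trees inequality [GL95] bounds each Bayes squared error below by the reciprocal of their sum. Hence
$$\mathcal R_n(\mathbb B_k)\ge\frac{\sigma^2m}n\cdot\frac1{1+\pi^2\sigma^2mn^{-\delta}}.$$
By Theorem 3.7 and (14), $m\le n^{\delta/2}$ once $u/S$ is large. Also $D((1-\delta)u)\ge(1-\delta)^dD(u)$. Theorem 3.7 with $\delta=\frac12$ gives the first lower bound. Letting $n\to\infty$ and then $\delta\downarrow0$ gives the sharp one. ∎

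In practice the weights are learned from the data [STS16]. Let $\mathcal F_{L,A}$ be the union of the balls $\mathbb B_k$ over all HGKs of depth at most $L$ whose weights sum to at most $A$ at every node. Here the widths are unrestricted and the weights may be arbitrarily small.

**Theorem 4.2.** *For fixed $L\ge1$ and $A\ge1$,*
$$\mathcal R_n(\mathcal F_{L,A})\sim\frac{\sigma^2}{d!\,n}\Big(\frac{\log n}{\log_{L+1}n}\Big)^d.$$
*This risk is attained by ridge regression with one fixed kernel.*

*Proof.* For the lower bound, apply Theorem 4.1 to any member with all $L_i=L$.

For the upper bound, put $h_1(t)=e^{-A|t|^2}$ and $h_{l+1}=e^{-A(1-h_l)}$. Induction in (3) shows that every kernel of the family satisfies $k(\mathrm iy)\le h_L(\mathrm iy)$. The kernel $k^*(t)=e^{-|t|^2}h_L(t)^2$ is a radial HGK of depth $L$. For $f\in\mathcal F_{L,A}$, put $F(z)=f(z)e^{-z\cdot z}$. By (4),
$$|F(x+\mathrm iy)|^2\le e^{-2|x|^2}\,k^*(2\mathrm iy)^{1/2}.$$
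The right side is $\mathfrak m_{k^*}$-integrable by (6). Theorem 3.3 therefore bounds $\|F\|_{k^*}$ independently of $f$.

So $\mathcal F_{L,A}$ is bounded in the RKHS of $\chi(x)\chi(x')k^*(x-x')$, where $\chi(x)=e^{|x|^2-dB^2}$. Since $\chi\le1$ on the support of $\mu$, the eigenvalues of this kernel are at most those of $k^*$. Apply (15) as before. ∎

### 4.2. Information Gain

Let $\mathcal X\subset\mathbf R^d$ be compact with nonempty interior. Regret bounds for Gaussian process bandits are expressed through the maximal information gain [SKKS10],
$$\Gamma_n=\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_l-x_{l'})]_{l,l'}\big).$$

**Theorem 4.3.** *For a fixed HGK,*
$$\Gamma_n\sim\frac{(\log n)^{d+1}}{2\,(d+1)!\,\prod_i\log_{L_i+1}n}.$$

*Proof.* Put $u=\log n$. If $\hat N$ is the counting function for the empirical measure of a design, its information gain equals
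$$\frac12\int_0^\infty\frac{\hat N(s)}{1+\sigma^2e^{s-u}}\,ds.$$
The upper bound of Theorem 3.7 is uniform over designs, and $D$ is regularly varying of index $d$. So this is at most $(1+o(1))\,uD(u)/(2(d+1))$.

Conversely, let $\mu$ be uniform on a cube in $\mathcal X$, and let $m=N(u)$. Choose $x_1,\dots,x_m\in\mathcal X$ maximizing $|\det(g_j(x_l))|$, with $g_j$ the leading eigenfunctions. By Cramer's rule, $\sup_{\mathcal X}f^2\le m\sum_lf(x_l)^2$ on their span. Use each point at least $\lfloor n/m\rfloor$ times. By (P2), the first $m$ empirical eigenvalues are at least $\lambda_j/(2m^2)$. Thus
$$\Gamma_n\ge\frac12\sum_{j\le m}\log\frac{n\lambda_j}{2m^2\sigma^2}=\frac12\int_0^uN(s)\,ds-O(m\log m).$$
Corollary 3.8 finishes the proof. ∎

### 4.3. Depth Separation

**Corollary 4.4.** *Let $k$ and $\tilde k$ be fixed HGKs in which all variables have depth $L$ and $\tilde L>L$, respectively. Suppose every $f\in\mathbb B_{\tilde k}$ lies within $\epsilon$ of $R\,\mathbb B_k$ in $L^2(\mu)$. Then, as $\epsilon\to0$,*
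$$\log R\ge(1-o(1))\,\frac{\log_{L+1}(1/\epsilon)}{\log_{\tilde L+1}(1/\epsilon)}\,\log\frac1\epsilon.$$

*Proof.* By (P2), $\tilde\lambda_j^{1/2}\le\epsilon+R\lambda_j^{1/2}$. Take the largest $j$ with $\tilde\lambda_j>4\epsilon^2$. Then $R\ge\epsilon\lambda_j^{-1/2}$. Apply Corollary 3.8 to both kernels. ∎

Thus removing one layer forces a norm that is superpolynomial in $1/\epsilon$, for any fixed widths and weights.

### 4.4. Neural Networks

We now let the depth vary in the range $1\le L\le c\log n$, with $n$ large. Put $L_*=\log^*n$.

**Example 1.** Fix $a>0$, and let $k_1=e^{-|t|^2}$ and $k_{l+1}=e^{-a(1-k_l)}$. Then $k_L$ is the covariance of an infinitely wide random network with paired sine and cosine units. Constants here may depend on $a$.

By (3), $\rho_i(\log n)^2=x_L$, where $x_1=\log n$ and $x_{l+1}=g(x_l)$ with $g(x)=\log(1+x/a)$. Choose $y_0>e$ such that $y\ge y_0$ and $x\in[y/2,2y]$ imply $g(x)\in[\frac12\log y,2\log y]$. Then $x_l\asymp\log_ln$ up to the first index at which $\log_ln<y_0$. That index is $L_*+O(1)$, and there $x_l$ lies in a fixed compact subset of $(0,\infty)$.

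The map $g$ is increasing and concave, with $g(x)=x/a-x^2/(2a^2)+O(x^3)$ near zero. After $m$ further steps the iterate therefore has order $1$ if $a<1$, order $1/(m+1)$ if $a=1$, and order $a^{-m}$ if $a>1$.

**Example 2.** The input-connected kernel of [DRAG14] is given by $k_0=1$ and $k_{l+1}=\exp(-|t|^2/2-(1-k_l))$. The numbers $x_l=\log k_l(\mathrm i\rho e_1)$ satisfy $x_{l+1}=\rho^2/2+e^{x_l}-1$.

While $x_l\le1$, the increments have order $\rho^2+x_l^2$. For $\rho\le1$, the sequence therefore passes $1$ after a number of steps of order $1/\rho$. It passes $\log n$ within $L_*+O(1)$ further steps. Hence $\rho_i(\log n)\asymp1/L$ for $L\ge2L_*$.

Theorem 4.1 now gives the following rates.

| Kernel | Depth | Order of $n\,\mathcal R_n(\mathbb B_{k_L})$ |
|---|---|---|
| Example 1, any $a$ | $L\le L_*-2$ | $(\log n/\log_{L+1}n)^d$ |
| Example 1, $a<1$ | $L\ge L_*-1$ | $(\log n)^d$ |
| Example 1, $a=1$ | $L\ge L_*-1$ | $(L-L_*+2)^{d/2}(\log n)^d$ |
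| Example 1, $a>1$ | $L\ge L_*-1$ | $a^{d(L-L_*)/2}(\log n)^d$ |
| Example 2 | $L\ge2L_*$ | $L^d(\log n)^d$ |

The cases $a<1$, $a=1$ and $a>1$ are the ordered, critical and chaotic phases, known from the propagation of correlations [PLR+16] and from spectral moments [DMSV24]. The table gives their minimax risks.

The condition $u\ge CS$ in Theorem 3.7 cannot be weakened in order. In Example 1 with $a<1$, we have $\lambda_2\le\mathbf P(\zeta>0)\le a^{L-1}$. So $N(u)\le1$ once $L-1\ge u/\log(1/a)$, although $D(u)\asymp u^d$.

## 5. Future Directions

**Future Direction 5.1.** When the radii $\rho_i(u)$ stay bounded, as in the last four rows of the table, we determine the order but not the leading constant. We expect that constant to depend on the shape of the support of $\mu$.

**Future Direction 5.2.** Theorem 3.3 covers radial kernels only. In general the spectral measure also charges coordinate subspaces, and a description would need one space of entire functions for each of them.
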